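# Approximating the Best Silhouette Clustering in Any Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *silhouette* $s(\mathcal C)\in[-1,1]$ is a standard score for a clustering $\mathcal C$ of $n$ elements of a metric space. Sampling methods now evaluate it quickly and with provable accuracy. Finding the clustering with the *best* score has been left to heuristics and exhaustive methods.

We give a polynomial-time approximation scheme for every fixed number $k\ge2$ of clusters. In time $n^{O(k\varepsilon^{-2}\log(k/\varepsilon))}$, a deterministic algorithm returns a $k$-clustering whose loss $1-s(\mathcal C)$ is within a factor $1+\varepsilon$ of the minimum. The metric and the cluster sizes are arbitrary.

We also prove that, under the Exponential Time Hypothesis, the exponent $k/\varepsilon^2$ is optimal up to polylogarithmic factors, even for estimating the best score within additive error $\varepsilon$. This holds for every fixed $k\ge3$ as $\varepsilon\to0$, and for growing $k$ when $\varepsilon\le1/\log^3k$. For $k=2$, under the same hypothesis, the exponent must be at least $1/\varepsilon$ up to polylogarithmic factors.

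## 1 Introduction

When no ground truth is available, a clustering must be judged from the distances alone. The silhouette [Rousseeuw, 1987] does this by comparing two quantities for each element: its average distance to its own cluster, and its average distance to the nearest other cluster. Analysts typically compute several clusterings and keep the one with the highest average silhouette.

This practice raises two computational problems. The first is to *evaluate* a given clustering. Sarpe et al. [2026] solve it with a Probability Proportional to Size (PPS) sample of $O(k\varepsilon^{-2}\log(nk/\delta))$ elements, which determines every silhouette within $O(\varepsilon)$ with probability $1-\delta$. The second is to *find* the clustering that the score prefers among all partitions. To our knowledge, no approximation scheme for this problem has been published, even for $k=2$.

The silhouette differs from objectives such as $k$-means or min-sum clustering. It is a sum of ratios, and each ratio depends on all clusters. A cluster with a handful of elements can determine the denominator of every ratio, and one remote element can dominate the numerators of a whole cluster. Hence neither small clusters nor outliers can be neglected.

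In this work we show that the size of a PPS sample also governs the complexity of optimization. Enumerating samples of about $k/\varepsilon^2$ elements leads to an approximation scheme. Under the Exponential Time Hypothesis (ETH), for $k\ge3$ and small $\varepsilon$, no algorithm has a substantially smaller exponent.

**Our contributions.**

- We give a deterministic $(1+\varepsilon)$-approximation for the loss $1-s(\mathcal C)$ over all $k$-clusterings of any metric, in time $n^{O(k\varepsilon^{-2}\log(k/\varepsilon))}$ (Theorem 1). The guarantee implies additive error $2\varepsilon$, and it remains informative when the best silhouette is close to 1.
- Under ETH, we prove that the exponent cannot be improved by more than a polylogarithmic factor in $k/\varepsilon^2$, for $k\ge3$ and $\varepsilon\le1/\log^3k$ (Theorem 2).
- Under ETH, we exclude running time $f(\varepsilon)\,n^{O(1)}$ already for $k=2$, and also when $k$ may be chosen from any range containing 2 (Theorem 3).

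The results are theoretical, and the scheme is not intended for large datasets.

Section 2 fixes the notation, and Section 3 reviews earlier work. Section 4 presents the algorithm and the lower bounds. Section 5 lists open questions. Appendix A states the published results that we use.

## 2 Preliminaries

Let $V$ be a set of $n$ distinct elements with a metric $d$. A *$k$-clustering* $\mathcal C=\{C_1,\dots,C_k\}$, where $2\le k\le n$, partitions $V$ into $k$ non-empty sets. Write
$$W_C(e)=\sum_{y\in C}d(e,y),\qquad \mu_j(e)=\frac{W_{C_j}(e)}{|C_j|}.$$
For $e\in C_j$ with $|C_j|\ge2$, let
$$a(e)=\frac{|C_j|}{|C_j|-1}\,\mu_j(e),\qquad b(e)=\min_{i\ne j}\mu_i(e),\qquad s(e)=\frac{b(e)-a(e)}{\max\{a(e),b(e)\}}.$$
If $C_j=\{e\}$, then $b(e)$ is defined in the same way and $s(e)=0$. The silhouette $s(\mathcal C)$ is the average of $s(e)$ over $V$. Its maximum over all $k$-clusterings is $\mathrm{OPT}_k$.

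The *loss* of $e$ is $1-s(e)\in[0,2]$. Outside singleton clusters it equals $\varphi(a(e)/b(e))$, where $\varphi$ is the increasing function
$$\varphi(r)=r\quad(r\le1),\qquad \varphi(r)=2-1/r\quad(r\ge1).$$
For a positive vector $\mu\in\mathbb R^k$ and $\theta\in[1,2]$, define
$$\Phi_j(\mu,\theta)=\varphi\Big(\frac{\theta\mu_j}{\min_{i\ne j}\mu_i}\Big),\qquad \rho(\mu)=\frac{\text{smallest entry of }\mu}{\text{second smallest entry of }\mu}.$$
The loss of $e\in C_j$ is then $\Phi_j(\mu(e),|C_j|/(|C_j|-1))$.

**Example 1.** Take $n-1$ elements at mutual distance 1, and one element at distance 10 from all of them. Isolating the remote element gives a 2-clustering whose silhouette tends to $9/10$ as $n$ grows. Moving one more element into the small cluster lowers the limit to $9/11$. Thus a single assignment can change the score by a constant.

Distances are rational, and we omit factors polynomial in their bit length. Logarithms written $\log$ are in base 2. ETH asserts that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

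## 3 Related work

Van der Laan et al. [2003] and Batool and Hennig [2021] optimize the silhouette by local search. Lenssen and Schubert [2024] accelerate local search for a medoid-based variant. Lawless et al. [2022] use a mixed-integer nonlinear formulation, and Sträng and Dinh [2025] derive a data-dependent upper bound on the optimum. None of these works gives an approximation scheme.

Altieri et al. [2021] and Sarpe et al. [2026] evaluate a given clustering using the PPS samples of Chechik et al. [2015]. The estimator in Lemma 2 is a version of that sampling method.

The plan of enumerating samples, solving a linear program and rounding is due to Arora et al. [1999]. Fernandez de la Vega et al. [2003] gave an approximation scheme for metric min-sum $k$-clustering, whose cost is a sum of separate cluster costs. Our analysis needs two further facts to handle ratios with a multiplicative guarantee. First, the sensitivity of an element's loss has a bound that does not depend on its assignment (Lemma 1). Second, rounding preserves *all* average distances up to a constant factor, without a union bound over the elements (Lemma 3).

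Our lower bounds start from the hardness of parameterized constraint satisfaction proved by Bafna et al. [2025], which strengthens that of Guruswami et al. [2024]. Routing constraints through a fixed sparse graph is a known technique [Polishchuk and Spielman, 1994; Marx, 2010], and we use the random intermediate destinations of Valiant and Brebner [1981]. The new part is the encoding of constraints by cluster averages (Lemma 5 and Proposition 1).

## 4 Methods

Section 4.1 gives the approximation scheme, and Section 4.2 gives the lower bounds. Table 1 summarizes both.

| Number of clusters | Exponent achieved | Exponent required under ETH |
|---|---|---|
| $k=2$ | $1/\varepsilon^{2}$ | $1/\varepsilon$ |
| fixed $k\ge3$ | $1/\varepsilon^{2}$ | $1/\varepsilon^{2}$ |
| growing $k$, with $\varepsilon\le1/\log^3k$ | $k/\varepsilon^{2}$ | $k/\varepsilon^{2}$ |

*Table 1: The exponent of $n$ in the running time, up to polylogarithmic factors in $k/\varepsilon$.*

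### 4.1 Maximizing the silhouette of a clustering

**Problem 1.** Given $V$, $k$ and $\varepsilon\in(0,1)$, find a $k$-clustering $\mathcal C$ such that $1-s(\mathcal C)\le(1+\varepsilon)(1-\mathrm{OPT}_k)$.

**Theorem 1.** *A deterministic algorithm solves Problem 1 in every metric in time $n^{O(k\varepsilon^{-2}\log(k/\varepsilon))}$.*

Running the algorithm for $k=2,\dots,k_{\max}$ and keeping the best output gives the same guarantee against all clusterings with between 2 and $k_{\max}$ clusters.

#### 4.1.1 Algorithm

We obtain the factor $1+O(\varepsilon)$ with an absolute constant, which suffices after rescaling $\varepsilon$. Assume that $1/\varepsilon$ is an integer and is at least 20. Let $h$ be the least even integer with $8\cdot2^{-h}\le\varepsilon/k$, and let $t=12h/\varepsilon^2$. The algorithm has three phases.

**Phase 1.** We enumerate a *sketch* for each cluster $j$. It contains a size $n_j\ge1$ and the following data.

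- If $n_j\le t$, the cluster is *small*, and the sketch lists its members $H_j$. Every element of $V$ is called *frozen* for $j$. We set $u_j(e)=\hat\mu_j(e)=W_{H_j}(e)/n_j$.
- If $n_j>t$, the cluster is *large*. The sketch contains a center $c_j\in V$ and a radius $R_j>0$ of the form $i\varepsilon\, d(c_j,y)/n$, with $y\in V$ and $i\in\{1,\dots,n/\varepsilon\}$. An element $y$ is *frozen* for $j$ if $d(c_j,y)>n_jR_j/t$. The sketch also contains a set $H_j$ of at most $t$ frozen elements and a sequence $F_j$ of $t$ elements.

For a large cluster we set $u_j(e)=d(e,c_j)+R_j$. We let $\hat\mu_j(e)$ be the point of the interval $[u_j(e)/4,\,u_j(e)]$ nearest to
$$\frac1t\sum_{y\in F_j}\frac{2R_j\,d(e,y)}{R_j+d(c_j,y)}.\tag{1}$$
Thus $u_j$ is a coarse estimate of $\mu_j$, and $\hat\mu_j$ is a fine one.

Let $V^\circ$ be $V$ without the members of the clusters with $n_j=1$. For $e\in V^\circ$, the vectors $u(e)$ and $\hat\mu(e)$ are positive. For such $e$, and for $j$ with $n_j\ge2$, put
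$$\rho_e=\rho(u(e)),\qquad \lambda_{ej}=\Phi_j\big(\hat\mu(e),\,n_j/(n_j-1)\big).$$

**Phase 2.** We look for a fractional clustering that agrees with the sketches. The variables are $x_{ej}\ge0$ and $\delta_e\ge0$. Write $\mu^x_j(e)=\frac1{n_j}\sum_yx_{yj}\,d(e,y)$. We minimize $\sum_{e\in V^\circ}\sum_{j:n_j\ge2}\lambda_{ej}x_{ej}$ subject to
$$\begin{aligned}
&\textstyle\sum_jx_{ej}=1\ \text{ for all }e,\qquad \sum_ex_{ej}=n_j\ \text{ for all }j,\\
&x_{yj}=\mathbf 1[y\in H_j]\quad\text{whenever }y\text{ is frozen for }j,\\
&u_j(e)/4\le\mu^x_j(e)\le u_j(e)\quad\text{for all }e\in V\text{ and all }j,\\
&|\mu^x_j(e)-\hat\mu_j(e)|\le\delta_e\,u_j(e)\quad\text{for all }e\in V^\circ\text{ and all }j,\\
&\textstyle\sum_{e\in V^\circ}\rho_e\delta_e\le4\varepsilon\sum_{e\in V^\circ}\rho_e.
\end{aligned}\tag{2}$$

**Phase 3.** Choose a prime $Q\in[n,2n]$ and identify $V$ with a subset of $\mathbb F_Q=\{0,\dots,Q-1\}$. For each $e\in V^\circ$, split $[0,1)$ into consecutive half-open intervals of lengths $x_{ej}$, *in order of nondecreasing $\lambda_{ej}$*. Given a polynomial $P$ of degree at most $h$ over $\mathbb F_Q$, assign $e$ to the cluster whose interval contains $P(e)/Q$. The elements outside $V^\circ$ keep their singleton clusters.

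> **Algorithm 1: SILH-MAX**
>
> 1. For each $k$-tuple of sketches, solve the linear program (2).
> 2. If it is feasible, round an optimal solution with every polynomial $P$.
> 3. Compute the exact silhouette of each result that has $k$ non-empty clusters.
> 4. Return the best clustering found.

#### 4.1.2 Proof of Theorem 1

The first lemma shows that $\rho$ bounds the loss from below and its sensitivity from above, whichever cluster the element joins.

**Lemma 1.** *Let $u,\mu,\mu'\in\mathbb R^k$ be positive, and let $\theta,\theta'\in[1,2]$. For every $j$:*

1. *$\Phi_j(\mu,\theta)\ge\rho(\mu)$.*
2. *Let $B\ge1$. Suppose that $|\theta-\theta'|\le\delta$, and that $\mu_i,\mu'_i\in[u_i/B,Bu_i]$ and $|\mu_i-\mu_i'|\le\delta u_i$ for all $i$. Then $|\Phi_j(\mu,\theta)-\Phi_j(\mu',\theta')|\le6B^3\delta\rho(u)$.*

*Proof.* If $\mu_j$ is a smallest entry, the argument of $\varphi$ is at least $\rho(\mu)$. Otherwise it is at least 1. This proves the first claim.

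For the second, let $z$ and $z'$ be the natural logarithms of the two arguments of $\varphi$, and let $z_0=\ln(u_j/\min_{i\neq j}u_i)$. Since $|\ln\mu_i-\ln\mu_i'|\le B\delta$, we have $|z-z'|\le3B\delta$. Both $z$ and $z'$ are within $\ln(2B^2)$ of $z_0$.

The derivative of $z\mapsto\varphi(\exp z)$ is $\exp(-|z|)$. Between $z$ and $z'$ it is therefore at most $2B^2\exp(-|z_0|)$. If $u_j$ is a smallest entry, then $\exp(-|z_0|)=\rho(u)$. Otherwise $\exp(-|z_0|)=(\min_iu_i)/u_j\le\rho(u)$. ∎

Fix an optimal clustering $\{C_1,\dots,C_k\}$, with average distances $\mu_j$. Let $L$ be the total loss of its elements outside singleton clusters.

**Lemma 2.** *There are sketches with $n_j=|C_j|$ for all $j$ such that $\sum_{e\in V^\circ}\rho_e\le4L$ and program (2) has a solution of cost at most $(1+O(\varepsilon))L$.*

*Proof.* For a small cluster take $H_j=C_j$. For a large one, let $c_j$ minimize $\mu_j$ over $V$, and put $r_j=\mu_j(c_j)>0$. If $D=\max_{y\in C_j}d(c_j,y)$, then $D/n\le r_j\le D$. Hence some admissible radius satisfies $r_j\le R_j\le(1+\varepsilon)r_j$. Let $H_j$ consist of the frozen members of $C_j$. By Markov's inequality there are at most $t$ of them.

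The triangle inequality gives $\mu_j(e)\le d(e,c_j)+r_j$ and $d(e,c_j)\le\mu_j(e)+r_j$. Since $r_j\le\mu_j(e)$, we obtain
$$u_j(e)/4\le\mu_j(e)\le u_j(e)\qquad\text{for all }e\in V.\tag{3}$$
This also holds for small clusters. Therefore $\rho_e\le4\rho(\mu(e))$, and Lemma 1 gives $\sum_e\rho_e\le4L$.

For each large $j$, draw the entries of $F_j$ independently from $C_j$, choosing $y$ with probability $(r_j+d(c_j,y))/(2r_jn_j)$. The variable
$$\frac{2r_j\,d(e,y)}{r_j+d(c_j,y)}$$
has mean $\mu_j(e)$. By the triangle inequality it is at most $2\max\{d(e,c_j),r_j\}\le2u_j(e)$. Replacing $r_j$ with $R_j$ multiplies it by a factor in $[1,1+\varepsilon]$. By Hoeffding's bound, (1) is within $3\varepsilon u_j(e)$ of $\mu_j(e)$, except with probability $2\exp(-\varepsilon^2t/2)\le\varepsilon/k$.

Let $\delta_e=\max_j|\hat\mu_j(e)-\mu_j(e)|/u_j(e)$. By (3), moving (1) into $[u_j(e)/4,u_j(e)]$ does not increase its error, and it ensures $\delta_e\le1$. Hence $\mathbb E[\delta_e]\le4\varepsilon$. The weights $\rho_e$ do not depend on the samples, so some choice of samples satisfies the last constraint of (2).

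For this choice, the indicator vector of the optimal clustering is feasible. By Lemma 1 with $B=4$, its cost is at most $L+O(\sum_e\rho_e\delta_e)\le(1+O(\varepsilon))L$. ∎

Fix these sketches and an optimal solution $(x,\delta)$ of (2). Round it with a uniformly random polynomial $P$. Let $C_1',\dots,C_k'$ be the resulting clusters and $\mu'_j$ their average distances. The small clusters are reproduced exactly. For a large $j$, call the pair $(e,j)$ *accurate* if
$$|W_{C_j'}(e)/n_j-\mu^x_j(e)|\le2\varepsilon u_j(e).$$

**Lemma 3.** *Each pair is inaccurate with probability at most $\varepsilon/k$. Moreover, there is an event $E$ of probability at least $1-10\varepsilon$ on which, for every large $j$ and every $e\in V$,*
$$\big||C_j'|-n_j\big|\le2\varepsilon n_j\qquad\text{and}\qquad u_j(e)/109\le\mu_j'(e)\le2u_j(e).$$

*Proof.* The assignments are $(h+1)$-wise independent. The probability that $y$ joins cluster $j$ is within $1/Q$ of $x_{yj}$, and equals $x_{yj}$ when this value is 0 or 1. If $y$ is not frozen for $j$, then
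$$d(e,y)\le d(e,c_j)+n_jR_j/t\le(n_j/t)\,u_j(e).$$
So each of the variables $tW_{C_j'}(e)/(n_ju_j(e))$ and $t|C_j'|/n_j$ is a constant plus a sum of $h$-wise independent terms in $[0,1]$. Its mean is within $n/Q\le1$ of the corresponding value for $x$, which is at most $t$. By Theorem 4, it deviates from its mean by $\varepsilon t$ or more with probability at most
$$8\Big(\frac{2ht+h^2}{\varepsilon^2t^2}\Big)^{h/2}\le8\cdot2^{-h}\le\frac\varepsilon k.$$
Since $\varepsilon t+1\le2\varepsilon t$, the first claim follows. The bound on $|C'_j|$ likewise fails with probability at most $\varepsilon/k$.

The sum $W_{C'_j}(y)$ does not involve the assignment of $y$. Given $P(y)$, the other assignments are still $h$-wise independent, with the same distributions. So the expected number of $y\in C_j'$ with $(y,j)$ inaccurate is at most $(n_j+1)\varepsilon/k$.

Let $E$ be the event that, for every large $j$:

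- the bound on $|C'_j|$ holds;
- the pair $(c_j,j)$ is accurate;
- fewer than $n_j/4$ members $y$ of $C_j'$ have $(y,j)$ inaccurate.

By Markov's inequality and a union bound, $E$ fails with probability at most $(1+1+8)\varepsilon$.

Assume $E$. Then $\mu_j'(c_j)\le\frac{1+2\varepsilon}{1-2\varepsilon}R_j\le2R_j$, so $\mu_j'(e)\le d(e,c_j)+2R_j\le2u_j(e)$. At least half of the members $y$ of $C_j'$ have $(y,j)$ accurate, and for them
$$\mu_j'(y)\ge\frac{1/4-2\varepsilon}{1+2\varepsilon}\,u_j(y)\ge\frac{R_j}9.$$
For any $e\in V$, average the inequality $\mu_j'(y)\le d(y,e)+\mu_j'(e)$ over $y\in C_j'$. This gives $R_j/18\le2\mu_j'(e)$. Therefore
$$u_j(e)\le\mu_j'(e)+\mu_j'(c_j)+R_j\le\mu_j'(e)+3R_j\le109\,\mu_j'(e).\qquad∎$$

**Proving our result.** For $e\in V^\circ$, let $j(e)$ be its new cluster, and let $I_e$ indicate that some pair $(e,j)$ is inaccurate. Assume $E$, so that all clusters are non-empty. For a large $j$:

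- if $(e,j)$ is accurate, then $|\mu_j'(e)-\mu_j^x(e)|\le2\varepsilon\mu_j'(e)+2\varepsilon u_j(e)\le6\varepsilon u_j(e)$;
- in any case, $|\mu_j'(e)-\hat\mu_j(e)|\le2u_j(e)$;
- the factors $|C_j'|/(|C_j'|-1)$ and $n_j/(n_j-1)$ differ by at most $2/t\le\varepsilon$.

By Lemma 1 with $B=109$, on $E$ the total loss of $V^\circ$ is at most
$$X=\sum_{e\in V^\circ}\lambda_{e,j(e)}+6B^3\sum_{e\in V^\circ}\rho_e\,(\delta_e+6\varepsilon+2I_e).$$

The variable $P(e)/Q$ is stochastically smaller than a uniform variable on $[0,1)$. The order of the intervals in Phase 3 therefore gives $\mathbb E[\lambda_{e,j(e)}]\le\sum_j\lambda_{ej}x_{ej}$. Also $\mathbb E[I_e]\le\varepsilon$. Lemma 2 and the last constraint of (2) now yield $\mathbb E[X]\le(1+O(\varepsilon))L$.

Since $X\ge0$, some polynomial in $E$ has $X\le\mathbb E[X]/(1-10\varepsilon)\le(1+O(\varepsilon))L$. The elements outside $V^\circ$ have loss 1 in both clusterings. This proves the approximation guarantee.

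There are $n^{O(kt)}$ tuples of sketches and $n^{O(h)}$ polynomials, and each combination is processed in polynomial time. Since $t=O(\varepsilon^{-2}\log(k/\varepsilon))$, Theorem 1 follows. ∎

### 4.2 Lower bounds on the running time

The lower bounds apply to the following task. A solution of Problem 1 with parameter $\varepsilon/2$ also solves it.

**Problem 2.** Given $V$, $k$ and $\varepsilon$, output a number within $\varepsilon$ of $\mathrm{OPT}_k$.

**Theorem 2.** *Assume ETH. There is a constant $\zeta$ with the following property. Let $f$ and $\kappa$ be computable integer functions with $3\le\kappa(T)\le T/\log^5T$ for all large $T$. No deterministic algorithm solves Problem 2 with*
$$k=\kappa(T),\qquad\varepsilon=\sqrt{k/T}$$
*in time $f(T)\,n^{T/\log^\zeta T}$ for all large $T$. This holds even if all nonzero distances lie in $[1,10.5]$.*

Here $T=k/\varepsilon^2$. A constant $\kappa$ gives the second row of Table 1. For large $T$, the condition $k\le T/\log^5T$ follows from $\varepsilon\le1/\log^3k$, which gives the third row.

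**Theorem 3.** *Assume ETH. There is a constant $\zeta$ such that, for every computable $f$, no deterministic algorithm solves Problem 2 with $k=2$ and $\varepsilon=1/T$ in time $f(T)\,n^{T/\log^\zeta T}$ for all large $T$. The same holds for estimating the maximum of $\mathrm{OPT}_k$ over any set of values of $k$ that contains 2.*

The reason for the exponent is as follows. An average of $m$ independent signs has magnitude about $1/\sqrt m$. So at accuracy $\varepsilon$, the silhouette can detect cancellations inside a cluster of about $1/\varepsilon^2$ elements. We use $k-2$ such clusters and couple them through the minimum in $b(e)$. Together they encode about $k/\varepsilon^2$ choices from a large alphabet.

#### 4.2.1 Encoding constraints by averages

We start from a 2-CSP as in Theorem 7, with $M$ variables, $O(M)$ constraints and alphabet size $N$. It is either satisfiable (the *yes case*), or every assignment violates at least half of the constraints (the *no case*).

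Repeat all constraints equally often so that there are $\Theta(M)$ of them, and apply Theorem 8. There are now $\Theta(M)$ variables, each in at most $d_0$ constraints. In the no case, every assignment violates $\Omega(M)$ constraints. Name the variables by distinct strings in $\{0,1\}^\ell$, where $2^\ell=\Theta(M)$.

Call the strings of length $\ell$ *positions* and those of length $\ell+1$ *arcs*. The *tail* of an arc consists of its first $\ell$ bits, and its *head* of its last $\ell$ bits. This is the de Bruijn graph.

A *labeling instance* gives each position a non-empty set of *options*. An option $o$ of a position assigns a label $o(g)$ to each arc $g$ incident to that position. A *selection* picks one option for every position. An arc is *consistent* if the options selected at its two ends give it the same label.

**Lemma 4.** *In time $f_1(M)N^{O(\ell)}$, with $f_1$ computable, we can either decide the CSP or build a labeling instance with $N^{O(\ell)}$ options per position and the following properties. In the yes case, some selection makes all arcs consistent. In the no case, every selection leaves at least a fraction $\gamma=1/(c_1\ell)$ of the arcs inconsistent, where $c_1\geq1$ is an absolute integer constant.*

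*Proof.* For each constraint on a pair $(u,u')$, choose a random $w\in\{0,1\}^\ell$. The $2\ell+1$ substrings of length $\ell$ of $uwu'$ form a walk from $u$ to $u'$.

Fix a position and a step $i\le\ell$. At most $2^id_0$ constraints have a starting point from which the position can be reached at step $i$, and each of their walks reaches it with probability $2^{-i}$. The later steps are symmetric. So the expected number of walks through the position is at most $d_0(2\ell+1)$. By the Chernoff bound and a union bound, some choice of walks has $O(\ell)$ walks through every position. We find one by exhaustive search.

An option of a position $u$ assigns a symbol to every walk through $u$, and to $u$ itself if $u$ is a variable. A walk that starts at $u$ must carry the symbol of $u$. A walk that ends at $u$ must carry a symbol that, together with the symbol of $u$, satisfies its constraint. If some position has no option, the CSP is unsatisfiable. The label of an arc lists the symbols of the walks that use it.

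A satisfying assignment gives a selection with all arcs consistent. Conversely, every selection defines an assignment, and each violated constraint has an inconsistent arc on its walk. Each arc lies on $O(\ell)$ walks. In the no case there are therefore $\Omega(M/\ell)$ inconsistent arcs among the $2^{\ell+1}$ arcs. ∎

Now fix $1\le K\le2^\ell$, and set
$$p=\lfloor\log K\rfloor,\qquad m=2^{\ell-p},\qquad\Lambda=64(\ell+2),\qquad G=\frac{\gamma}{32\sqrt m}.$$
A *family* in a set $Y$ consists of $K$ disjoint non-empty subsets $J_1,\dots,J_K$. For $v:Y\to\mathbb R$, write $\bar v(J)$ for the average of $v$ on $J$. The *penalty* of the family is
$$\mathrm{pen}(v)=\max\{0,-\bar v(J_1),\dots,-\bar v(J_K)\}.$$

**Lemma 5.** *In time $f_2(M)N^{O(\ell)}$, with $f_2$ computable, we can build a set $Y$, a multiset $\Omega$ of integer functions $Y\to[-\Lambda,\Lambda]$ closed under negation, and a number $P_0\ge0$ with $P_0+G\le1/\sqrt m$. For $v$ uniform in $\Omega$, they satisfy the following.*

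1. *In the yes case, some family has $\mathbb E[\mathrm{pen}]\le P_0$ and $\mathbb E[\mathrm{pen}^2]\le1/m$. If $K=1$, this family has $\bar v(J_1)=0$ for all $v\in\Omega$.*
2. *In the no case, every family has $\mathbb E[\mathrm{pen}]\ge P_0+G$.*

*Proof.* **Construction.** Group the positions by their first $p$ bits into $2^p$ *blocks* of size $m$. Add $K-2^p$ dummy blocks, each with $m$ new positions that have one option and no arcs. View each block as a hypercube of dimension $\ell-p$, and write $u\sim u'$ for neighbors in it.

Group the arcs by their first $p+1$ bits into $2^{p+1}$ *links* of $m$ arcs each. The arcs of a link have all their tails in one block and all their heads in one block. The link is a *loop* if these blocks coincide. Each block meets at most four links.

The set $Y$ of *items* contains an *anchor* $z_u$ for each position $u$, and a pair $(u,o)$ for each option $o$ of $u$. For now, take the following independent uniform signs:

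- one sign $\xi$;
- a sign $\chi_u$ for each position;
- a sign $\chi_{uu'}=-\chi_{u'u}$ for each hypercube edge;
- a sign $\chi_{g,a}$ for each arc $g$ and each of its possible labels $a$.

With probability $1/2$, the function $v$ is the *structure test*
$$v(z_u)=64\Big(\xi+\chi_u+\sum_{u'\sim u}\chi_{uu'}\Big),\qquad v(u,o)=-64(\xi+\chi_u).$$
Otherwise, it is the *link test* of a uniformly random link $\tau$:
$$v(z_u)=0,\qquad v(u,o)=\sum_{g\in\tau:\ \mathrm{tail}(g)=u}\chi_{g,o(g)}\ \pm\sum_{g\in\tau:\ \mathrm{head}(g)=u}\chi_{g,o(g)}.$$
The minus sign is used exactly when $\tau$ is a loop.

**Proper families.** A selection defines a *proper* family. It has one set for each block, made of the block's $m$ anchors and $m$ selected options. On such a set the structure test sums to zero.

Let $\omega(i)$ be the expected absolute value of a sum of $i$ independent signs. By Theorem 5, $\sqrt{i/2}\le\omega(i)\le\sqrt i$. Suppose the link $\tau$ has $i_\tau$ inconsistent arcs, and let $\pi_\tau$ be the expected penalty of the proper family under the test of $\tau$.

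If $\tau$ is a loop, only one set can have a nonzero sum. Consistent arcs cancel in it, so $\pi_\tau=\omega(2i_\tau)/(4m)$.

Otherwise, only two averages $X,X'$ can be nonzero. Each is a sum of $m$ independent signs divided by $2m$. The range of three numbers is half the sum of their pairwise distances, and $(X,X')$ is distributed as $(-X,-X')$. Hence
$$\pi_\tau=\frac{\mathbb E|X|+\mathbb E|X'|+\mathbb E|X-X'|}4=\frac{2\omega(m)+\omega(2i_\tau)}{8m}.$$

In both cases $\pi_\tau\le1/(2\sqrt m)$. Let $\pi^0\le1/(4\sqrt m)$ be the average of these expressions over the links when all $i_\tau$ are zero. In the yes case, a proper family has $\mathbb E[\mathrm{pen}]=\pi^0/2$ and $\mathbb E[\mathrm{pen}^2]\le1/(4m)$. If $K=1$, both links are loops, so its only set has sum zero for all values of the signs.

In the no case, $\omega(2i_\tau)\ge\sqrt{i_\tau}\ge i_\tau/\sqrt m$ shows that every selection satisfies
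$$\operatorname{avg}_\tau\pi_\tau\ge\pi^0+\frac\gamma{8\sqrt m}=\pi^0+4G.\tag{4}$$

**Arbitrary families.** Consider any family in the no case. Let $P_{\rm str}$ and $P_{\rm link}$ be its expected penalties under the two kinds of test. We claim that
$$P_{\rm str}+P_{\rm link}\ge\pi^0+4G.\tag{5}$$

For a set $J$ of the family, let $Z$ be the set of positions whose anchors lie in $J$. Let $c(u)$ count the options of $u$ in $J$, and let $\partial Z$ be the set of hypercube edges leaving $Z$. Define $\Delta=\Delta(J)\ge0$ by
$$\Delta^2=\Big(|Z|-\sum_uc(u)\Big)^2+\sum_u\big(\mathbf 1_Z(u)-c(u)\big)^2+|\partial Z|.$$
Put $\psi=\max_J\Delta(J)/|J|$. The sum of the structure test over $J$ is a linear form in the signs with $L^2$ norm $64\Delta$. Theorem 5 gives
$$P_{\rm str}\ge\frac{64\psi}{2\sqrt2}\ge22\psi.\tag{6}$$
If $\psi\ge1/(10\sqrt m)$, this already proves (5). So assume that $\sigma=\psi^2m<1/100$.

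Call $J$ *regular* if $|Z|\le3m/2$. Since $\big||J|-2|Z|\big|\le\Delta\le|J|/10$, we have $|J|\le3|Z|$, and in particular $Z\neq\emptyset$. For a regular set,
$$\Delta^2\le9\psi^2|Z|^2\le13.5\,\sigma|Z|\le21\sigma m.$$

Let $Z^*$ be the union of the blocks in which $Z$ holds more than half of the positions. A subset $S$ of a hypercube on $m$ vertices has at least $\min\{|S|,m-|S|\}$ boundary edges. Therefore
$$|Z\triangle Z^*|\le|\partial Z|\le\Delta^2\le0.135\,|Z|.$$
It follows that $0<|Z^*|<2m$, so $Z^*$ is a single block. We say that $J$ *owns* it. Distinct regular sets own distinct blocks, because the sets are disjoint.

Each regular set has at least $(1-21\sigma)m$ anchors, each other set has more than $3m/2$, and there are $Km$ anchors in all. So at most $42\sigma K$ sets are not regular, and at most $42\sigma K$ blocks have no owner. As $K<2^{p+1}$, the fraction of links that meet such a block is at most $168\sigma$.

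Define a selection as follows. At each position of an owned block, pick an option contained in the owner if there is one. Make all other choices arbitrarily.

Let $J$ be regular, and let $J^*$ be the proper set of its block $Z^*$. The number of options of $u$ in $J\triangle J^*$ is $D(u)=|c(u)-\mathbf 1_{Z^*}(u)|$, and
$$\sum_uD(u)^2\le2\sum_u\big(c(u)-\mathbf 1_Z(u)\big)^2+2|Z\triangle Z^*|\le2\Delta^2.$$
Fix a link test, and let $S$ and $S^*$ be its sums over $J$ and $J^*$. Different arcs use different signs. Each position is the tail of at most two arcs and the head of at most two. Hence
$$\|S-S^*\|_2^2\le\sum_g\big(D(\mathrm{tail}(g))+D(\mathrm{head}(g))\big)^2\le8\sum_uD(u)^2\le16\Delta^2.$$
Also $\|S^*\|_2\le\sqrt{2m}$ and $\big||J|-2m\big|\le\Delta+2\Delta^2$. Using $\Delta\le\sqrt m/2$, we obtain
$$\|\bar v(J)-\bar v(J^*)\|_2\le\frac{4\Delta}{|J|}+\frac{\sqrt{2m}\,(\Delta+2\Delta^2)}{2m|J|}\le6\psi.$$

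If the blocks of a link $\tau$ have owners, keep only these owners in the maximum that defines the penalty. The expected penalty under $\tau$ is then at least $\pi_\tau-12\psi$. For every other link it is at least $0\ge\pi_\tau-1/(2\sqrt m)$. Since $\sigma/\sqrt m\le\psi/10$,
$$P_{\rm link}\ge\operatorname{avg}_\tau\pi_\tau-12\psi-\frac{84\sigma}{\sqrt m}\ge\operatorname{avg}_\tau\pi_\tau-21\psi.$$
Together with (4) and (6), this proves (5). Thus $\mathbb E[\mathrm{pen}]\ge\pi^0/2+2G$.

**A small sample space.** Both the yes bounds and the no bound come from averages of expectations of functions with values in $[0,\Lambda^2]$. Each such function depends either on the signs of the structure test, or on the signs of a link test in at most two proper or regular sets. Two such sets have at most $9m$ items, and each item uses at most four signs. So the number of signs involved is bounded by a function of $\ell$ alone.

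Apply Theorem 6 with this number of signs and with error $\gamma/(64m\Lambda^2)$. Close the resulting multiset of sign vectors under negation, which does not increase the error. Each expectation changes by at most $\gamma/(64m)\le G/2$.

For each sign vector, put into $\Omega$ every link test once and the structure test $2^{p+1}$ times. The lemma follows with $P_0=\pi^0/2+G/2$. ∎

#### 4.2.2 Proof of Theorem 2

**Building the instance.** Apply Lemma 5 with $K=k-2$, and let
$$\eta=\min\{\gamma/128,\ 1/(2\Lambda)\}=\Theta(1/\ell).$$
The dataset is $V=A_1\cup A_2\cup Y$. Each *side* $A_i$ consists of the same number of copies of $\Omega$. Its elements are called *witnesses*, and $v_e$ denotes the function of the witness $e$. The distances between distinct elements are:

- $1$ between witnesses of the same side;
- $10$ between witnesses of different sides, and between two items;
- $10+\eta\,v_e(y)$ between a witness $e$ and an item $y$.

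All distances other than those within a side lie in $[9.5,10.5]$. In particular, the distances from two witnesses of one side to any third element differ by at most 1. Hence $d$ is a metric.

Put $\nu=|Y|/|A_1|$. We make $\nu$ small by taking enough copies of $\Omega$.

**Proposition 1.** *In the yes case,*
$$1-\mathrm{OPT}_k\le\frac1{10}+\frac{\eta P_0+\eta^2/m}{100}+O(\nu).$$
*In the no case,*
$$1-\mathrm{OPT}_k\ge\frac1{10}+\frac{\eta(P_0+G)-\eta^2/m}{100}-O(\nu).$$

*Proof.* The items affect the average loss by $O(\nu)$, so it suffices to average over the witnesses.

In the yes case, take the $K$ sets of Lemma 5, the side $A_2$, and the side $A_1$ together with the unused items. Every witness has $a(e)\le1+O(\nu)$ and $b(e)\ge10-\eta\,\mathrm{pen}(v_e)-O(\nu)$. The bound follows from Lemma 5 and the inequality $1/(10-z)\le1/10+(z+z^2)/100$ for $0\le z\le1/2$.

In the no case, fix any $k$-clustering. We may assume that the average loss of the witnesses is at most $0.11$, since otherwise the bound holds. All nonzero distances are at least 1, so every element satisfies
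$$1-s(e)\ge\frac1{b(e)}\ge\frac1{10}+\frac{10-b(e)}{100}.\tag{7}$$

We first locate two main clusters. Call a witness *good* if its loss is at most $1/4$. By Markov's inequality, at least a tenth of each side is good. A good $e\in A_i$ has $a(e)\le10.5/4$, so at least $4/5$ of its cluster lies in $A_i$. Every witness $e'\in A_i$ outside that cluster has
$$b(e')\le\tfrac45+\tfrac15\cdot10.5<3,\tag{8}$$
and by (7) it is not good.

Thus one cluster $C^{(i)}$ contains all good witnesses of $A_i$, and $C^{(1)}\ne C^{(2)}$. Items make up at most a fraction $10\nu$ of either cluster. So the average distance from a witness to either one is at most $10+5\nu$.

Let $C_1,\dots,C_K$ be the remaining clusters, and put
$$J_j=C_j\cap Y,\qquad\alpha_{ij}=|C_j\cap A_i|/|C_j|,\qquad\alpha_j=\alpha_{1j}+\alpha_{2j}.$$
Set $\bar v(\emptyset)=0$. The average distance from $e\in A_i\cap C^{(i)}$ to $C_j$ is $10-9\alpha_{ij}+\eta(1-\alpha_j)\bar v_e(J_j)$. For every $e\in A_i$, define
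$$q(e)=\max\Big\{0,\ \max_j\big[2\alpha_{ij}-\eta(1-\alpha_j)\bar v_e(J_j)\big]\Big\}\le2.5.$$
Then $10-b(e)\ge q(e)-5\nu$. For $e\in C^{(i)}$ this follows from the average distances just computed. For $e\notin C^{(i)}$ it follows from (8).

Let $\bar q$ be the average of $q$ over all witnesses, and let $z=\eta(P_0+G)\le\eta/\sqrt m$. By (7), it remains to prove that $\bar q\ge z-z^2$. This is clear if $\bar q\ge1$, so assume $\bar q<1$.

Since $\Omega$ is closed under negation, $\bar v_e(J_j)$ averages to zero on each side. Hence $\alpha_j\le\bar q<1$ for all $j$, and every $J_j$ is non-empty. The sets $J_j$ therefore form a family, and
$$q(e)\ge\eta(1-\bar q)\,\mathrm{pen}(v_e).$$
Lemma 5 gives $\bar q\ge(1-\bar q)z$. Thus $\bar q\ge z/(1+z)\ge z-z^2$. ∎

**Proving our result.** The choice of $\eta$ ensures $2\eta^2/m\le\eta G/2$. Take enough copies of $\Omega$ that $\nu$ is at most a sufficiently small constant times $\eta G$. The two bounds of Proposition 1 are then separated by at least
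$$\frac{\eta G}{400}\ge\frac{c_2}{\ell^2\sqrt m},$$
where $c_2>0$ is an absolute constant. The instance has size and construction time $f_3(M)N^{O(\ell)}$, with $f_3$ computable.

Given the CSP, set $T=c_32^\ell\ell^4$ for a large integer constant $c_3$, and let $k=\kappa(T)$. For large $M$ we have $1\le K=k-2\le2^\ell$, so the construction applies. Moreover $k\le3\cdot2^p$, so
$$\varepsilon^2=\frac kT\le\frac3{c_3\ell^4m}.$$
For large $c_3$, the error $\varepsilon$ is less than a third of the separation. A solution of Problem 2 therefore distinguishes the yes case from the no case.

An algorithm with the running time in Theorem 2 would do this in time $f_4(M)\,N^{O(M/\log^{\zeta-5}M)}$, with $f_4$ computable. For $\zeta=\zeta_0+6$, this contradicts Theorem 7. ∎

#### 4.2.3 Proof of Theorem 3

Use the same construction with $K=1$, so that $m=2^\ell$, and omit the side $A_2$. In the yes case, $\bar v(J_1)=0$ for all $v\in\Omega$. The 2-clustering $\{J_1,V\setminus J_1\}$ then has average loss at most $1/10+O(\nu)$.

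In the no case, take a clustering with any number of clusters, at least two. We show that the average loss of the witnesses is at least $1/10+\eta^2G^2/1000$. We may assume that it is at most $0.11$. As in Proposition 1, one cluster $C^{(1)}$ contains all good witnesses, and (8) holds for the witnesses outside it.

Let $C$ be another cluster, and let $J=C\cap Y$. The set $J$ is non-empty, since otherwise a good witness would have $b(e)=1$, contrary to (7). Every witness satisfies
$$b(e)\le10+\eta\,\bar v_e(J).$$
For $e\in C^{(1)}$, this holds because witnesses in $C$ only lower the average distance from $e$ to $C$. For the other witnesses it follows from (8).

By (7), the symmetry of $\Omega$ and Lemma 5, the average loss of the witnesses is at least
$$\mathbb E\Big[\frac1{10+\eta\bar v(J)}\Big]=\mathbb E\Big[\frac{10}{100-\eta^2\bar v(J)^2}\Big]\ge\frac1{10}+\frac{\eta^2\,\mathbb E[\mathrm{pen}]^2}{1000}\ge\frac1{10}+\frac{\eta^2G^2}{1000}.$$

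Choose $\nu$ at most a small constant times $\eta^2G^2$. The two cases are then separated by $\Omega(1/(2^\ell\ell^4))$. Taking $T=c_32^\ell\ell^4$ with $c_3$ large, and $\varepsilon=1/T$, we conclude as in the proof of Theorem 2. ∎

## 5 Conclusions

For every fixed $k$, the silhouette loss can be minimized within a factor $1+\varepsilon$ in polynomial time, in any metric and with no restriction on cluster sizes. Under ETH, for $k\ge3$ and $\varepsilon\le1/\log^3k$, the best possible exponent is $k/\varepsilon^2$ up to polylogarithmic factors. Up to logarithmic factors, this is also the size of the PPS sample that evaluates one clustering.

Four questions remain open:

1. For $k=2$, is the right exponent $1/\varepsilon$, $1/\varepsilon^2$, or in between?
2. Must the exponent grow with $k$ when $\varepsilon$ is a constant, or when the algorithm may return *at most* $k$ clusters?
3. Our hard instances use clusters of at most about $1/\varepsilon^2$ elements. Is there a scheme with running time $f(k,\varepsilon)\,n^{O(1)}$ if every cluster must exceed a size that depends only on $k$ and $\varepsilon$?
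4. Do the lower bounds hold for Euclidean distances in high dimension?

## A Technical tools

Besides the Markov, Chernoff and Hoeffding inequalities and the edge expansion of the hypercube, we use the following results.

**Theorem 4** [Bellare and Rompel, 1994]. *Let $h\ge4$ be even, and let $X$ be a sum of $h$-wise independent variables with values in $[0,1]$. For every $A>0$,*
$$\mathbb P\big[|X-\mathbb EX|\ge A\big]\le8\Big(\frac{h\,\mathbb EX+h^2}{A^2}\Big)^{h/2}.$$

**Theorem 5** (Khintchine's inequality) [Szarek, 1976]. *If $X$ is a linear combination of independent uniform signs, then $\|X\|_2/\sqrt2\le\mathbb E|X|\le\|X\|_2$.*

**Theorem 6** [Naor and Naor, 1993]. *Given $r$, $t$ and $\delta>0$, one can construct in time polynomial in $r$, $2^t$ and $1/\delta$ a multiset in $\{\pm1\}^r$ on which every set of at most $t$ coordinates is within total variation distance $\delta$ of uniform.*

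A *2-CSP* consists of variables over a finite alphabet and a list of constraints. Each constraint specifies the allowed pairs of values for two variables.

**Theorem 7** [Bafna et al., 2025]. *Assume ETH. There is a constant $\zeta_0$ with the following property. Consider 2-CSPs with $M$ variables, $O(M)$ constraints and alphabet size $N$. For no computable $f$ is there an algorithm that, for all large $M$, runs in time $f(M)N^{M/\log^{\zeta_0}M}$ and distinguishes satisfiable instances from those in which every assignment satisfies at most half of the constraints.*

**Theorem 8** (degree reduction) [Papadimitriou and Yannakakis, 1991; Dinur, 2007]. *There are absolute constants $d_0$ and $c>0$ with the following property. A 2-CSP with $r$ constraints can be transformed in polynomial time into one over the same alphabet with $\Theta(r)$ variables and constraints, in which each variable occurs in at most $d_0$ constraints. Satisfiability is preserved, and the minimum fraction of violated constraints is at least $c$ times its original value.*
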